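# Unmixing Hierarchical Mixtures-of-Experts: Polynomial-Time Algorithms for Deep and Wide Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical mixture-of-experts (HME) routes each input down a tree of gates to one of many linear experts. For three decades it has been fitted by EM and gradient methods, with only local guarantees. We give a polynomial-time algorithm that recovers the tree, the gates and the experts from input-output pairs. The guarantee holds for Gaussian inputs in $\mathbb R^d$, gates of moderate norm and leaves of non-negligible probability, after an inverse-polynomial random perturbation of the parameters. A binary tree may have any polynomial number of leaves and depth up to $d^{0.99}$. The experts need not be orthogonal to the gates, and the noise need not be small or known.

The main step uses no parametric model of the gates. We attach an affine subspace to each expert, and show that polynomials separating these subspaces can be found from the kernel of a cross-moment matrix. With them we can estimate expectations as if the hidden route were observed. The same step learns oblique regression trees with worst-case splits, and constant-depth stacks of top-1 MoE layers, when only the experts are perturbed.

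## 1 Introduction

This paper is about the hierarchical mixture-of-experts of Jordan and Jacobs (1994), the multi-level form of the mixture-of-experts (MoE) of Jacobs et al. (1991). Its gates are arranged in a tree, so each input consults a few gates while the model holds a very large number of experts.

Take a rooted tree with leaves $\ell\in[k]$, in which every internal node has at least two children. For an input $x\in\mathbb R^d$ and a label $y\in\mathbb R$, the model is

$$
P_{y|x}=\sum_{\ell=1}^k\pi_\ell(x)\,\mathcal N\big(y\mid\langle a_\ell,x\rangle+c_\ell,\ \sigma_\ell^2\big),\qquad
\pi_\ell=\prod_{u}s_u,\qquad
s_u(x)=\frac{e^{\langle w_u,x\rangle+b_u}}{\sum_{u'}e^{\langle w_{u'},x\rangle+b_{u'}}}. \tag{1}
$$

The product runs over the non-root nodes $u$ on the path to $\ell$. The sum in $s_u$ runs over $u$ and its siblings.

Thus an input walks down from the root, entering child $u$ with probability $s_u(x)$, and the leaf $z$ where it stops produces the label. The learner sees only $(x,y)$ and does not know the tree. In a *hard* HME, the walk always enters the child with the largest logit, with ties broken in a fixed order.

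We call the $a_\ell$ the *regressors*. At each internal node we normalize one child to have $w_u=0$ and $b_u=0$, and call the remaining $w_u$ the *gating vectors* of that node. Let $D$ be the largest total number of gating vectors at the ancestors of one leaf. For a binary tree, $D$ is the depth.

For trees of depth one, Makkuva, Oh, Kannan and Viswanath (2019) showed that the regressors can be estimated before the gates, from a cross-moment between transformed labels and inputs. They require Gaussian inputs and linearly independent unit regressors that are orthogonal to all the gating vectors. Their recovery of the gates also requires small noise. A large tree cannot meet these conditions. Once $k>d$, the regressors are dependent, and generic gating vectors span the whole space. This raises the question:

*Can a deep tree with far more experts than dimensions be learned in polynomial time?*

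We answer it affirmatively under a non-degeneracy condition that holds after a small random perturbation. Our contributions are the following.

**1) Global guarantees for HME:** We recover the tree and all its parameters in polynomial time for $k\le d^{C}$ and $D\le d^{1-\gamma}$, where $C,\gamma>0$ are arbitrary constants (Corollary 5). To our knowledge, no polynomial-time recovery guarantee was known for HME.

**2) Experts without a model of the gate:** The regressors are recovered when each $\pi_\ell$ is an arbitrary function of its own unknown subspace. The input may have any known, sufficiently regular density, and each expert may have its own unknown noise law (Theorem 1). This yields learning algorithms for hard trees and for stacked MoE layers (Theorems 3 and 4).

**3) A transform that reveals the route:** We turn polynomials into joint transformations of the input and the label. Suitable polynomials act as indicators of the hidden leaf, and a *linear* system finds their span (Lemmas 2–4).

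**Related work.** Jordan and Xu (1995) analyze the local convergence of EM for MoE and HME. Jiang and Tanner (1999) and Nguyen et al. (2024) give statistical guarantees for the HME maximum likelihood estimator, without an efficient way to compute it.

The global algorithmic guarantees we know of concern a single level of gating. Makkuva et al. (2019, 2020) work under orthogonality, and unlike us they also treat non-linear experts. Kawata et al. (2025) and Candocia et al. (2026) use cluster structure in the inputs. Mixtures of linear regressions now have polynomial-time algorithms (Diakonikolas and Kane, 2024; arXiv:2612.50967), but there the route is independent of the input. In self-selection models (Cherapanamjeri et al., 2023; Zhou, 2026), the experts' own outcomes determine the selection.

We borrow several ideas:

- Transforming the labels and learning the experts first is the plan of Makkuva et al. (2019).
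- Score-function moments are due to Janzamin et al. (2014), and our spectral step adapts standard tensor methods (Anandkumar et al., 2014).
- Vanishing polynomials were used for mixtures by Vidal et al. (2005) and Diakonikolas and Kane (2020).
- Finding the components of a variety through functions with zero differential is an idea from computational algebraic geometry (Bürgisser and Scheiblechner, 2009).
- Our perturbation model follows Bhaskara et al. (2014).
- Detecting relevant directions by a drop in variance follows Vempala (2010).

**Notation.** For a polynomial $Q(\omega)=\sum_\alpha Q_\alpha\omega^\alpha$ on $\mathbb R^d$, $\|Q\|$ is the Euclidean norm of its coefficients. We write $\lambda_\ell=\mathbb P[z=\ell]$ and $\tilde x=(1,x)$. A hat denotes an empirical estimate. Running times count real arithmetic operations, symmetric eigendecompositions at cubic cost, and evaluations of known functions and their derivatives.

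## 2 Algorithms

The first step works in a model more general than (1):

$$
x\sim p,\qquad \mathbb P[z=\ell\mid x]=\pi_\ell(x),\qquad y=\langle a_z,x\rangle+\xi_z. \tag{2}
$$

Here $(\xi_1,\dots,\xi_k)$ is independent of $(x,z)$, and $\xi_\ell$ has mean $c_\ell$ and variance $\sigma_\ell^2$. Each $\pi_\ell$ is any measurable function of the projection of $x$ onto an unknown subspace $G_\ell$. In an HME, soft or hard, we can take $G_\ell$ to be the span of the gating vectors above $\ell$. We call

$$F_\ell=a_\ell+G_\ell$$

the *flat* of expert $\ell$.

**Issues with existing tensor methods.** The cross-moment of $y^3/6$ with the third score tensor of $x$ equals $\sum_\ell\lambda_\ell a_\ell^{\otimes3}$ plus terms that have factors in the $G_\ell$. Under orthogonality and Gaussian inputs, $\langle a_\ell,x\rangle$ is independent of the gates. For unit regressors, one fixed polynomial in $y$ then cancels the extra terms. In general these terms depend on the unknown gates, so we learn the cancelling transformation from the data.

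**Issues with EM.** EM needs the tree in advance, and its known guarantees need a start near the truth. If $z$ were observed and the tree known, however, every gate would be a logistic regression. We reduce the problem to that case.

### 2.1 The proposed algorithm for learning HME

#### Step 1: Estimation of regressors

For a polynomial $Q$, an integer $j$ and a Schwartz function $\chi$, define

$$
\Lambda_j(Q;\chi)=\sum_\alpha Q_\alpha\,\mathbb E\left[\frac{y^{\,j+|\alpha|}}{(j+|\alpha|)!}\cdot\frac{(-\partial)^\alpha\chi(x)}{p(x)}\right]. \tag{3}
$$

Terms with $j+|\alpha|<0$ are omitted. This quantity can be estimated from samples.

Call $q_\ell$ a *filter* for expert $\ell$ if it equals $1$ on $F_\ell$ and $0$ on every other flat. Lemma 2 shows that, for $j\ge0$,

$$
\Lambda_j(q_\ell;fp)=\mathbb E\big[\mathbf 1\{z=\ell\}\,f(x)\,y^j/j!\big]. \tag{4}
$$

So a filter substitutes for the unobserved route.

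For example, let $x\sim\mathcal N(0,I_2)$, let the gate depend on $x_1$, and let $a_1=-a_2=(0,1)$. The flats are the lines $\omega_2=\pm1$, and $q_1=(1+\omega_2)/2$ is a filter. Identity (4) reads $\mathbb E[\tfrac12(1+yx_2)f(x_1)]=\mathbb E[\pi_1f]$.

The flats are unknown, so we need a way to recognize filters. The polynomial $3q_\ell^2-2q_\ell^3$ is again a filter, and its *gradient vanishes on all the flats*. This last property is linear and does not refer to any particular expert. Moments can test a version of it that suffices for our purpose.

Fix a query function $f$, by default $f=1$. Let $\mathcal T_r$ be the list of test functions $x^\alpha\partial^\beta\varphi$ with $\varphi\in\{p,fp\}$ and $|\alpha|+|\beta|\le r$. Suppose filters of degree $m$ exist. For $\deg Q\le3m$, define the *defect* of $Q$ to be the vector

$$
\Delta Q=\Big(\Lambda_j(\omega^\alpha\,\partial_tQ;\ \chi)\ :\ t\in[d],\ |\alpha|\le m,\ -3m<j\le0,\ \chi\in\mathcal T_{22m}\Big). \tag{5}
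$$

For polynomials in the kernel of $\Delta$, all the gating terms cancel:

$$
\Lambda_0(QQ'Q'';p)=\sum_\ell\lambda_\ell\,Q(a_\ell)Q'(a_\ell)Q''(a_\ell). \tag{6}
$$

This tensor has $k$ linearly independent rank-one components, even when $k\gg d$.

> **Algorithm 1: Learning the experts**
>
> **Input:** samples, degree $m$, accuracy $\varepsilon$, tolerance $\eta$, query $f$.
>
> 1. Let $\mathcal Q$ be the span of the eigenvectors of $\hat\Delta^\top\hat\Delta$ with eigenvalue at most $\eta$.
> 2. On $\mathcal Q$, form $\hat T_2(Q,Q')=\hat\Lambda_0(QQ';p)$ and $\hat T_3(Q,Q',Q'')=\hat\Lambda_0(QQ'Q'';p)$.
> 3. Let the columns of $W$ be the eigenvectors of $\hat T_2$ with eigenvalue above $\eta^{1/4}$, scaled so that $W^\top\hat T_2W=I$.
> 4. Draw a standard Gaussian $g\in\mathcal Q$. Compute an orthonormal eigenbasis of the matrix $\hat T_3(W\cdot,W\cdot,g)$.
> 5. For each eigenvector $\hat o$, set $Q=W\hat o$ and $\kappa=\hat\Lambda_0(Q;p)$. If $\kappa^2\ge\varepsilon/2$, keep $\hat q=\kappa Q$.
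> 6. Use each kept $\hat q$ in (4) to estimate the query and the moments of $(x,y)$ of order at most two on that expert. Obtain the expert by least squares.

#### Step 2: Estimation of the tree and gating parameters

Let $x$ be standard Gaussian and let the gates be soft. Conditioning on $z=\ell$ lowers the variance of $x$ along $G_\ell$ and leaves it unchanged along $G_\ell^\perp$. The dimension of $G_\ell\cap G_{\ell'}$ then tells us where the paths to $\ell$ and $\ell'$ diverge.

For disjoint sets $S,S'$ of experts, define the convex loss

$$
\mathcal L_{S,S'}(\theta)=\mathbb E\Big[\mathbf 1\{z\in S\}\log(1+e^{-\langle\theta,\tilde x\rangle})+\mathbf 1\{z\in S'\}\log(1+e^{\langle\theta,\tilde x\rangle})\Big]. \tag{7}
$$

Algorithm 1 supplies its gradient.

> **Algorithm 2: Learning the tree and the gates**
>
> 1. Estimate $K_\ell=I-\operatorname{Cov}(x\mid z=\ell)$ by Algorithm 1.
> 2. By thresholding eigenvalues, compute $r(\ell,\ell')=\operatorname{rank}K_\ell+\operatorname{rank}K_{\ell'}-\operatorname{rank}(K_\ell+K_{\ell'})$.
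> 3. Return the tree whose internal nodes have the leaf sets $\{\ell'':r(\ell,\ell'')\ge r(\ell,\ell')\}$, for $\ell\ne\ell'$.
> 4. For siblings $u,u'$ with leaf sets $S,S'$, minimize (7) by projected gradient descent. This estimates $(b_u-b_{u'},\,w_u-w_{u'})$.

## 3 Theoretical analysis

Our guarantees are for finite samples. They involve a known degree $m\ge1$ and a known size parameter $N\ge\max(d,k,m,2)$. Call a Schwartz function $\varphi$ *tame* if

$$\|x^\alpha\partial^\beta\varphi/p\|_{L^2(p)}\le N^{1+|\alpha|+|\beta|}\quad\text{whenever }|\alpha|+|\beta|\le30m.$$

We assume the following.

1. The input density $p$ is known, positive and tame.
2. For every $\ell$, $\|a_\ell\|\le N$ and $\mathbb E|\xi_\ell|^{30m}\le N^{30m}$.
3. Every expert has a filter $q_\ell$ with $\deg q_\ell\le m$ and $\|q_\ell\|\le N^m$.

One further assumption is used only to identify the tree and its softmax gates.

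4. The model is (1), with $k\ge2$ and $x\sim\mathcal N(0,I_d)$, and:
   - (a) $\|w_u\|,|b_u|\le N$ for all $u$.
   - (b) For any two leaves, the gating vectors at the nodes above at least one of them are linearly independent, with least singular value at least $1/N$.
   - (c) $\mathbb E[\pi_\ell s_us_{u'}]\ge1/N$ whenever $u\ne u'$ are children of the same ancestor of $\ell$.

**Remark.** The standard Gaussian is tame once $N$ exceeds a constant multiple of $m$. Assumption 3 holds with $m=1$ when the regressors are linearly independent modulo $\sum_\ell G_\ell$, since the dual linear forms are then filters. This includes the orthogonal setting of Makkuva et al. (2019).

Some condition on the experts is needed. With zero regressors and hard axis-parallel gates, the model contains all parities of $\log_2k$ input signs. These require $d^{\Omega(\log k)}$ statistical query complexity for $k=\operatorname{poly}(d)$ (Blum et al., 1994).

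**Theorem 1 (Recovery of experts).** *Consider model (2) under Assumptions 1–3. Let $\varepsilon,\delta\in(0,1/2)$, and let $fp$ be tame. For a suitable $\eta$, Algorithm 1 uses $N^{O(m)}(\varepsilon\delta)^{-O(1)}$ samples and operations, and the following holds with probability at least $1-\delta$.*

*Its outputs correspond one-to-one to a set of experts. This set contains every $\ell$ with $\lambda_\ell\ge\varepsilon$ and no $\ell$ with $\lambda_\ell<\varepsilon/3$. For each expert in the set, the algorithm estimates*

$$\lambda_\ell,\quad a_\ell,\quad c_\ell,\quad\sigma_\ell^2,\quad\operatorname{Cov}(x\mid z=\ell),\quad\mathbb E[\mathbf 1\{z=\ell\}f(x)]$$

*to within $\varepsilon$.*

*Proof (sketch).* By Leibniz's rule, each Taylor term of $Q$ at $a_\ell$ acts on $\pi_\ell$ as a differential operator. A small defect forces every non-constant Taylor term to act almost as zero on the test functions we use. This gives a stable form of (6), which we decompose spectrally. The full proof is in Appendices B and C. ∎

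**Theorem 2 (Recovery of the tree and gates).** *Under Assumptions 1–4, Algorithm 2 uses $N^{O(m)}(\varepsilon\delta)^{-O(1)}$ samples and operations. With probability at least $1-\delta$, it returns the exact tree and estimates $(b_u-b_{u'},w_u-w_{u'})$ to within $\varepsilon$ for all siblings $u,u'$.*

*Proof (sketch).* The Brascamp–Lieb inequality bounds the non-zero eigenvalues of $K_\ell+K_{\ell'}$ from below, so the ranks are computed correctly. Each loss (7) is well conditioned at the true parameter. See Appendix D. ∎

Hard trees can be learned with no analogue of Assumption 4, and with no lower bound on the leaf probabilities.

**Theorem 3 (Hard routing).** *Consider a hard HME under Assumptions 1–3. Using $(N/\varepsilon)^{O(m)}\delta^{-O(1)}$ samples and operations, one can find, with probability at least $1-\delta$, a polynomial-time routing rule $\hat z$ and experts $(\hat a_\ell,\hat c_\ell)$ such that*

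$$\mathbb P[\hat z(x)\ne z]\le\varepsilon,\qquad\mathbb E\big(\langle\hat a_{\hat z(x)},x\rangle+\hat c_{\hat z(x)}-\mathbb E[y\mid x]\big)^2\le\varepsilon.$$

*Proof (sketch).* Any two leaves are separated by a hyperplane. We learn a separator for each pair by minimizing (7). See Appendix D. ∎

Next we show that Assumptions 3 and 4 are typical. The result also covers *stacks* of MoE layers with linear experts. A stack starts from $x^{(0)}=x$. Layer $j\in[L]$ selects the index $z_j\in[k_0]$ of the largest entry of $W_jx^{(j-1)}+b_j$, and sets $x^{(j)}=A_{j,z_j}x^{(j-1)}$ with $A_{j,z_j}\in\mathbb R^{d\times d}$. The label is $\langle a^{\rm out},x^{(L)}\rangle$ plus independent noise, where $\|a^{\rm out}\|=1$. A stack is a hard HME with $k_0^L$ leaves.

**Theorem 4 (Smoothed models).** *Fix $C,\gamma>0$ and $L\ge1$. Let $d$ be sufficiently large and let $d^{-C}\le\rho\le1$. To perturb a vector or matrix means to add independent $\mathcal N(0,\rho^2/d)$ noise to its entries. Each statement below holds with probability at least $1-1/d$, with $m=O(1)$ and $N=d^{O(1)}$.*

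*(a) Take any soft or hard HME with $k\le d^C$ and $D\le d^{1-\gamma}$, or with $2k-1\le d$. After its regressors are perturbed, Assumption 3 holds.*

*(b) In (a), suppose the model is (1) with standard Gaussian inputs, $k\ge2$, $\|w_u\|\le C\sqrt{\log d}$ and $|b_u|\le d^C$. Perturb the gating vectors too. If every $\lambda_\ell\ge d^{-C}$ in the resulting model, then Assumption 4 also holds.*

*(c) Take any $L$-layer stack with $k_0\le d^{1-\gamma}$. After the matrices $A_{j,i}$ are perturbed, Assumption 3 holds.*

*Proof (sketch).* A dimension count gives a non-zero polynomial that is invariant along $G_\ell$ and vanishes on the other flats. It does not depend on the perturbation of $a_\ell$, so it is unlikely to be small at $a_\ell$. See Appendix E. ∎

Combining the four theorems gives the main result.

**Corollary 5.** *Let the inputs be standard Gaussian and the noise Gaussian, and let all parameters be bounded by $d^C$. With probability at least $1-2/d$ over the perturbation, $\operatorname{poly}(d,1/\varepsilon,1/\delta)$ samples and operations suffice for the following tasks, with confidence $1-\delta$.*

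- *In setting (b) of Theorem 4: recover the tree exactly, and all experts and gates to accuracy $\varepsilon$.*
- *For the hard trees in (a) and the stacks in (c): learn the regression function to mean squared error $\varepsilon$.*

## 4 Discussion

The experts of a gated model can be learned first whenever low-degree polynomials separate the flats $a_\ell+G_\ell$. Orthogonality with independent regressors is a degree-one instance of this condition. Hierarchical routing makes the condition typical, because each expert depends on few gates even when the gates together span the space.

Our results have limits. The exponents are large, and we report no experiments. The experts are linear and the input density is known. The label must come from one selected expert, so we do not cover a soft tree that outputs only the average of its experts. A single softmax over more than $d$ generic experts has $G_\ell=\mathbb R^d$ and violates Assumption 3. Non-linear experts and unknown input laws are the natural next questions.

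---

# Appendix

**Organization.**

- Appendix A collects standard tools.
- Appendix B establishes the properties of the transform and the defect.
- Appendix C proves Theorem 1.
- Appendix D proves Theorems 2 and 3.
- Appendix E proves Theorem 4.

## A Toolbox

**Anti-concentration** (Carbery and Wright, 2001). If $P\ne0$ is a polynomial of degree at most $m$ in a standard Gaussian vector, then $\mathbb P[|P|\le t(\mathbb EP^2)^{1/2}]\le C_0mt^{1/m}$, where $C_0$ is an absolute constant.

**Covariance bound** (Brascamp and Lieb, 1976). If $X$ has density proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, then $\operatorname{Cov}(X)\preceq\mathbb E[(\nabla^2U(X))^{-1}]$.

**Gaussian concentration.** If $h$ is $M$-Lipschitz and $x$ is standard Gaussian, then $\mathbb P[|h(x)-\mathbb Eh|>t]\le2e^{-t^2/(2M^2)}$.

**Eigenvector perturbation** (Davis and Kahan, 1970). Let $M_0$ be symmetric, with a simple eigenvalue at distance at least $\tau$ from the rest of its spectrum, and unit eigenvector $o$. If $M$ is symmetric and $\|M-M_0\|\le\tau/4$, then $M$ has a simple eigenvalue whose unit eigenvector is within $O(\|M-M_0\|/\tau)$ of $\pm o$.

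**Projected gradient descent** (Zinkevich, 2003). Take $J$ projected steps in the ball of radius $R$, starting from $0$, with step size $R/(M\sqrt J)$ and arbitrary directions $-g_i$ satisfying $\|g_i\|\le M$. Then $\sum_i\langle g_i,\theta_i-\theta\rangle\le RM\sqrt J$ for every $\theta$ in the ball.

**Lemma 1.** *Under Assumption 1, $\langle b,x\rangle$ has density at most $N^3$ for every unit vector $b$. Suppose $0\le h\le1$ and $\mathbb Eh(x)\ge\tau$. Then the covariance of $x$ under the law reweighted by $h$, and the matrix $\mathbb E[h\,\tilde x\tilde x^\top]$, are both at least $(\tau/N)^{O(1)}I$.*

*Proof.* The marginal density is bounded by the integral of the absolute value of its derivative. This is at most $\int|\langle b,\nabla p\rangle|\le\sqrt d\,N^2$.

After reweighting, each one-dimensional marginal has density at most $N^3/\tau$, and hence variance at least $\tau^2/(12N^6)$. The reweighted mean $\mu$ has norm at most $N^{O(1)}/\tau$. The last claim follows because the reweighted second moment of $\theta_0+\langle b,x\rangle$ equals $(\theta_0+\langle b,\mu\rangle)^2+\operatorname{Var}\langle b,x\rangle$. ∎

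## B Properties of the transform

Let $\Lambda_j^\ell$ be (3) with the indicator $\mathbf 1\{z=\ell\}$ inserted in the expectation, so that $\Lambda_j=\sum_\ell\Lambda_j^\ell$. We use three more pieces of notation.

First, write $Q(a_\ell+\omega)=\sum_{i\ge0}Q^{\ell,i}(\omega)$, with $Q^{\ell,i}$ homogeneous of degree $i$.

Second, set $\Psi_{\ell,i}(x)=\mathbb E_\xi(\langle a_\ell,x\rangle+\xi_\ell)^i/i!$ for $i\ge0$, and $\Psi_{\ell,i}=0$ for $i<0$. Only indices $i\le30m$ will occur. These are polynomials, with $\Psi_{\ell,0}=1$ and

$$\nabla\Psi_{\ell,i}=a_\ell\Psi_{\ell,i-1}.$$

Third, for a polynomial $H$ and a Schwartz function $\chi$, set

$$[H,\chi]_\ell=\int\pi_\ell(x)\,\big(H(-\partial)\chi\big)(x)\,dx.$$

By definition,

$$[HH',\chi]_\ell=[H,H'(-\partial)\chi]_\ell. \tag{8}$$

**Lemma 2 (Expansion).** *We have*

$$\Lambda_j^\ell(Q;\chi)=\sum_{i\ge0}\big[Q^{\ell,i},\,\Psi_{\ell,j+i}\,\chi\big]_\ell. \tag{9}$$

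*This quantity depends on $Q$ only through its restriction to $F_\ell$. Consequently,*

$$\Lambda_j(q_\ell Q;\chi)=\Lambda_j^\ell(Q;\chi). \tag{10}$$

*Proof.* By linearity, take $Q=\omega^\alpha$. Then

$$\Lambda_j^\ell(Q;\chi)=\int\pi_\ell\Psi_{\ell,j+|\alpha|}(-\partial)^\alpha\chi.$$

This is the pairing of $\chi$ with the tempered distribution

$$\partial^\alpha(\pi_\ell\Psi_{\ell,j+|\alpha|})=\sum_{\beta\le\alpha}\binom\alpha\beta a_\ell^{\alpha-\beta}\,\Psi_{\ell,j+|\beta|}\,\partial^\beta\pi_\ell.$$

The pairing of $\Psi\,\partial^\beta\pi_\ell$ with $\chi$ is $[\omega^\beta,\Psi\chi]_\ell$. Since $(a_\ell+\omega)^\alpha=\sum_\beta\binom\alpha\beta a_\ell^{\alpha-\beta}\omega^\beta$, this proves (9).

Suppose $Q$ vanishes on $F_\ell$. Then each $Q^{\ell,i}$ vanishes on the subspace $G_\ell$. In orthonormal coordinates adapted to $G_\ell$, each of its monomials therefore contains a coordinate from $G_\ell^\perp$. The function $\pi_\ell$ is constant along that coordinate, so integrating along it makes the bracket zero.

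Finally, $q_\ell Q$ equals $Q$ on $F_\ell$ and vanishes on the other flats, which gives (10). ∎

Taking $Q=1$ in (10) gives (4).

**Lemma 3 (Filters with zero defect).** *The polynomial $\tilde q_\ell=3q_\ell^2-2q_\ell^3$ satisfies $\Delta\tilde q_\ell=0$, $\tilde q_\ell(a_{\ell'})=\mathbf 1\{\ell=\ell'\}$ and $\|\tilde q_\ell\|\le N^{O(m)}$.*

*Proof.* The derivative $\partial_t\tilde q_\ell=6q_\ell(1-q_\ell)\partial_tq_\ell$ vanishes on every flat. By Lemma 2, every entry of (5) is zero. The other claims follow from Assumption 3. ∎

The next lemma is the converse that we need, and it is the central step. It uses no non-degeneracy of the gates.

**Lemma 4 (A polynomial with small defect acts as a constant on each expert).** *Let $\deg Q\le3m$, $\deg H\le6m$, $0\le j\le2$ and $\chi\in\mathcal T_2$. For every $\ell$,*

$$\big|\Lambda_j^\ell(QH;\chi)-Q(a_\ell)\,\Lambda_j^\ell(H;\chi)\big|\le N^{O(m)}\,\|H\|\,\|\Delta Q\|.$$

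*Proof.* Assume $\|H\|=1$. Fix $\ell$, and drop it from the brackets, the Taylor terms and $\Psi$.

Call a number *small* if its absolute value is at most $N^{O(m)}\|\Delta Q\|$. Say that a function has *order $r$* if it is a combination of members of $\mathcal T_r$ whose coefficients have absolute sum at most $N^{O(m)}$. Multiplying by a coordinate, or differentiating once, raises the order by at most one. Multiplying by $\Psi_i$ raises it by at most $i$, because the absolute coefficient sum of $\Psi_i$ is at most $(2N^2)^i$.

*Step 1: isolate the expert.* Let $P=\partial_tQ$, so that $\deg P<3m$. By (10),

$$\Lambda_{j'}^\ell(P;\varphi)=\Lambda_{j'}(q_\ell P;\varphi).$$

Expand $q_\ell$ in monomials and compare with (5). This number is small whenever $-3m<j'\le0$ and $\varphi$ has order $22m$.

*Step 2: isolate each Taylor term of $P$.* Define $\Theta_0=1$ and $\Theta_h=-\sum_{i=1}^h\Psi_i\Theta_{h-i}$ for $h\ge1$. The polynomial $\Theta_h$ has degree at most $h$ and absolute coefficient sum at most $(4N^2)^h$. By construction,

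$$\sum_{h\ge0}\Psi_{e-h}\Theta_h=\mathbf 1\{e=0\}$$

for every integer $e<3m$. For $0\le i<3m$, formula (9) therefore gives

$$\sum_{h=0}^{3m-1-i}\Lambda^\ell_{-i-h}(P;\Theta_h\varphi)=\sum_{i'=0}^{3m-1}\Big[P^{i'},\ \sum_{h\ge0}\Psi_{i'-i-h}\Theta_h\,\varphi\Big]=[P^{i},\varphi].$$

By Step 1, $[P^i,\varphi]$ is small whenever $\varphi$ has order $19m+1$.

*Step 3: pass from $\nabla Q$ to $Q$.* For $i\ge1$, Euler's identity says $iQ^i=\sum_t\omega_t(\partial_tQ)^{i-1}$, where the superscripts denote Taylor terms. By (8),

$$[Q^i,\varphi]=-\frac1i\sum_{t=1}^d\big[(\partial_tQ)^{i-1},\partial_t\varphi\big].$$

By Step 2, this is small whenever $\varphi$ has order $19m$.

*Step 4: multiply by $H$.* The constant Taylor term of $Q$ is $Q(a_\ell)$. By (8) and (9), the difference in the statement equals

$$\sum_{i=1}^{3m}\sum_{i'=0}^{6m}\big[Q^i,\ H^{i'}(-\partial)(\Psi_{j+i+i'}\,\chi)\big].$$

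Each test function here has order at most $6m+(2+9m)+2\le19m$. Step 3 completes the proof. ∎

## C Proof of Theorem 1

We write $X\approx Y$ if

$$\|X-Y\|\le N^{O(m)}(\varepsilon\delta)^{-O(1)}\eta^{1/8}.$$

Take $\eta=N^{-C_1m}(\varepsilon\delta)^{C_1}$, with $C_1$ a sufficiently large absolute constant. This makes every such error as small as is needed below.

**Sampling error.** The matrix $\Delta$, and the functionals $\Lambda_j(\cdot\,;\chi)$ used in lines 2, 5 and 6 of Algorithm 1, have $N^{O(m)}$ entries. Each entry is a combination, with coefficients at most $N^{O(m)}$, of means $\mathbb E[y^i\varphi/p]$. In these means, $\varphi\in\mathcal T_r$, $i\le9m$ and $i+r\le30m$.

Since $|y|\le N\|x\|+|\xi_z|$, tameness and Assumption 2 bound the corresponding second moments by $N^{O(m)}$. By Chebyshev's inequality, $N^{O(m)}/(\eta^2\delta)$ samples estimate all these linear maps to operator norm $\eta$, with probability at least $1-\delta/3$. Fix such a sample.

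**The space $\mathcal Q$.** Every $Q\in\mathcal Q$ satisfies

$$\|\Delta Q\|\le2\sqrt\eta\,\|Q\|. \tag{11}$$

By Lemma 3, $\|\hat\Delta\tilde q_\ell\|\le\eta\|\tilde q_\ell\|$. Hence $\tilde q_\ell$ is within $\sqrt\eta\|\tilde q_\ell\|$ of $\mathcal Q$. Project these polynomials onto $\mathcal Q$. The matrix of their values at the regressors is then $\approx I_k$. Inverting it gives $P_1,\dots,P_k\in\mathcal Q$ with

$$P_\ell(a_{\ell'})=\mathbf 1\{\ell=\ell'\},\qquad\|P_\ell\|\le N^{O(m)}. \tag{12}$$

Let $v_\ell\in\mathcal Q$ represent evaluation at $a_\ell$, so that $\langle v_\ell,Q\rangle=Q(a_\ell)$ and $\|v_\ell\|\le N^{O(m)}$. Apply Lemma 4 and (11) to one factor at a time, and use $\Lambda_0^\ell(1;p)=\lambda_\ell$. This gives

$$\Big\|\hat T_i-\sum_\ell\lambda_\ell v_\ell^{\otimes i}\Big\|\le N^{O(m)}\sqrt\eta,\qquad i=2,3. \tag{13}$$

**Whitening.** We have $\|W\|\le\eta^{-1/8}$. Put $o_\ell=\sqrt{\lambda_\ell}\,W^\top v_\ell$ and $U=[o_1\cdots o_k]$. By (13), $UU^\top\approx I$. So $U^\top U\approx\Pi$, where $\Pi$ is the orthogonal projector onto the range of $U^\top$.

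Call $\ell$ *heavy* if $\lambda_\ell\ge\varepsilon/(16k)$. For heavy $\ell$, write $P_\ell=Wh+P'$ with $P'$ orthogonal to the columns of $W$. Then $\hat T_2(P',P')\le\eta^{1/4}\|P_\ell\|^2$, and (13) gives

$$\sum_{\ell'}\lambda_{\ell'}P'(a_{\ell'})^2\le N^{O(m)}\eta^{1/4}.$$

Let $e_\ell$ be the $\ell$th standard basis vector of $\mathbb R^k$. By (12),

$$U^\top h=\big(\sqrt{\lambda_{\ell'}}\,(Wh)(a_{\ell'})\big)_{\ell'}\approx\sqrt{\lambda_\ell}\,e_\ell.$$

Hence $\Pi e_\ell\approx e_\ell$, and

$$U^\top o_\ell\approx e_\ell\quad\text{for every heavy }\ell. \tag{14}$$

So $o_\ell$ is nearly a unit vector, and it is nearly orthogonal to every other $o_{\ell'}$, whether heavy or not.

**Eigenvectors.** With probability at least $1-\delta/3$, $\|g\|\le N^{O(m)}/\sqrt\delta$. In that case, (13) gives

$$M:=\hat T_3(W\cdot,W\cdot,g)\approx\sum_\ell g(a_\ell)\,o_\ell o_\ell^\top.$$

Fix a heavy $\ell$. Put $\bar o=o_\ell/\|o_\ell\|$ and $\Pi'=I-\bar o\bar o^\top$. By (14),

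$$M\approx g(a_\ell)\,\bar o\bar o^\top+M',\qquad M'=\sum_{\ell'\ne\ell}g(a_{\ell'})\,\Pi'o_{\ell'}o_{\ell'}^\top\Pi'.$$

Condition on the component of $g$ orthogonal to $P_\ell$. By (12), this fixes $M'$ and leaves $g(a_\ell)$ Gaussian with standard deviation $1/\|P_\ell\|$. The matrix $M'$ has at most $k$ distinct eigenvalues. So, with probability at least $1-\delta/(3k)$, the value $g(a_\ell)$ is at distance at least $\delta N^{-O(m)}$ from all of them.

Take a union bound over the heavy experts and apply the Davis–Kahan bound. For every heavy $\ell$, the computed eigenbasis contains a vector $\hat o\approx\pm o_\ell$.

**The filters.** Take any computed eigenvector $\hat o$, and let $Q=W\hat o$. By (11), $\|\Delta Q\|\le2\eta^{3/8}$. For $0\le j\le2$ and $\chi\in\mathcal T_2$, Lemma 4 with $H=1$ gives

$$\hat\Lambda_j(Q;\chi)\approx\sum_{\ell':\lambda_{\ell'}>0}\langle o_{\ell'},\hat o\rangle\,\frac{\Lambda_j^{\ell'}(1;\chi)}{\sqrt{\lambda_{\ell'}}}.$$

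By Cauchy–Schwarz, each fraction has absolute value at most $N^{O(1)}$.

Suppose $\hat o\approx\pm o_\ell$ with $\ell$ heavy. Then (14) yields $\kappa\approx\pm\sqrt{\lambda_\ell}$, with the same sign, and

$$\hat\Lambda_j(\kappa Q;\chi)\approx\Lambda_j^\ell(1;\chi)=\mathbb E\Big[\mathbf 1\{z=\ell\}\frac{y^j}{j!}\frac{\chi(x)}{p(x)}\Big]. \tag{15}$$

Every remaining eigenvector is nearly orthogonal to all the heavy $o_\ell$. The other experts have total probability at most $\varepsilon/16$. So such an eigenvector has $|\kappa|\le\sqrt\varepsilon/3$ and is discarded. The claim about the set of returned experts now follows from $\kappa^2\approx\lambda_\ell$.

**The parameters.** Taking $j=0$ and $\chi=fp$ in (15) estimates the query. Taking $\chi=x^\alpha p$ with $|\alpha|\le2$ estimates $\lambda_\ell$ and the first two moments of $(x,y)$ given $z=\ell$. Under that conditional law,

$$a_\ell=\operatorname{Cov}(x)^{-1}\operatorname{Cov}(x,y),$$

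and $y-\langle a_\ell,x\rangle$ has mean $c_\ell$ and variance $\sigma_\ell^2$. Lemma 1 bounds the inverse covariance by $(N/\varepsilon)^{O(1)}$. So all these estimates are within $\varepsilon$. Every matrix involved has dimension $N^{O(m)}$, which gives the running time. ∎

## D Proofs of Theorems 2 and 3

The filter $q_\ell$ is $N^{O(m)}$-Lipschitz on the ball of radius $N$. Distinct regressors are therefore at least $N^{-O(m)}$ apart. In this appendix, every run of Algorithm 1 uses fresh samples and an accuracy well below that distance. The outputs of different runs can then be matched by their regressors.

**Lemma 5.** *Suppose Assumptions 1–3 hold, and let $R\ge1$. Let $S,S'$ be disjoint sets of recovered experts, each of probability at least $\varepsilon$. With $(NR)^{O(m)}(\varepsilon\delta)^{-O(1)}$ samples and operations, and with probability at least $1-\delta$, one can minimize $\mathcal L_{S,S'}$ over $\|\theta\|\le R$ to within $\varepsilon$.*

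*Proof.* The loss is convex and $N^{O(1)}$-Lipschitz. Each coordinate of its gradient is a signed sum of at most $k$ quantities $\mathbb E[\mathbf 1\{z=\ell\}f(x)]$, with

$$f(x)=\frac{\tilde x_t}{1+e^{\pm\langle\theta,\tilde x\rangle}}.$$

The $i$th derivative of the logistic function is bounded by $(O(i))^i$. So $fp$ is tame after replacing $N$ by $(NR)^{O(1)}$, and this replacement preserves Assumptions 1–3. Theorem 1 therefore supplies gradients with error at most $\varepsilon/(4R)$.

By convexity and the gradient descent bound in Appendix A, the average of $J$ iterates has excess loss at most $RN^{O(1)}/\sqrt J+\varepsilon/2$. Take $J=(NR/\varepsilon)^{O(1)}$, and divide the failure probability among the calls. ∎

### D.1 Proof of Theorem 2

Assumption 4(c) implies $\lambda_\ell\ge1/N$, so Theorem 1 recovers every expert.

**The tree.** Given $z=\ell$, the density of $x$ is proportional to $e^{-\|x\|^2/2}\pi_\ell(x)$. Its component in $G_\ell^\perp$ is standard Gaussian and independent of the rest. So the range of $K_\ell$ lies in $G_\ell$.

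Differentiating the softmax gives

$$H(x):=-\nabla^2\log\pi_\ell(x)=\sum_{\{u,u'\}}s_us_{u'}\,(w_u-w_{u'})(w_u-w_{u'})^\top.$$

The sum is over pairs of siblings whose parent is an ancestor of $\ell$. Thus $0\preceq H\preceq2kN^2I$. By the Brascamp–Lieb inequality,

$$K_\ell\succe\,\mathbb E\big[I-(I+H)^{-1}\mid z=\ell\big]\succeq\frac{\mathbb E[H\mid z=\ell]}{1+2kN^2}\succeq N^{-O(1)}\sum_www^\top.$$

The last sum is over the gating vectors above $\ell$. The last inequality keeps only the pairs that contain a normalized child, and uses Assumption 4(c).

By Assumption 4(b), the matrices $K_\ell$ and $K_\ell+K_{\ell'}$ have ranges $G_\ell$ and $G_\ell+G_{\ell'}$. Their non-zero eigenvalues are at least $N^{-O(1)}$. Thresholding the estimates from Theorem 1 therefore gives their ranks exactly.

By linear independence, $r(\ell,\ell')$ counts the gating vectors at the common ancestors of $\ell$ and $\ell'$. Every internal node has a gating vector, so this count strictly increases as the lowest common ancestor moves down the path to $\ell$. Hence $\{\ell'':r(\ell,\ell'')\ge r(\ell,\ell')\}$ is the set of leaves below the lowest common ancestor of $\ell$ and $\ell'$. Every internal node arises this way, so the tree is recovered.

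**The gates.** Let $u,u'$ be siblings with leaf sets $S,S'$. Write $\pi_S=\sum_{\ell\in S}\pi_\ell$. Then

$$\pi_S/\pi_{S'}=e^{\langle\theta^*,\tilde x\rangle},\qquad\theta^*=(b_u-b_{u'},\,w_u-w_{u'}),\qquad\|\theta^*\|\le4N.$$

So $\theta^*$ is a stationary point of (7). The Hessian there is $\mathbb E[h\,\tilde x\tilde x^\top]$, where

$$h=\frac{\pi_S\pi_{S'}}{\pi_S+\pi_{S'}}\ge\pi_\ell s_us_{u'}\quad\text{for any }\ell\in S.$$

By Assumption 4(c) and Lemma 1, this Hessian is at least $\mu I$, with $\mu=N^{-O(1)}$.

The Hessian is $O(1)$-Lipschitz in $\theta$, because unit linear forms of $\tilde x$ have bounded third moments. So on the sphere of radius $\tau$ about $\theta^*$, the excess loss is at least $\mu\tau^2/4$, provided $\tau$ is at most a small constant times $\mu$. By convexity, the same bound holds outside that sphere.

Choose such a $\tau\le\varepsilon$, as large as possible. Apply Lemma 5 with $R=4N$ and accuracy $\min(\mu\tau^2/8,\,1/N)$. The result is within $\tau$ of $\theta^*$. A union bound over the pairs of siblings completes the proof. ∎

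### D.2 Proof of Theorem 3

Let $\tau=(\varepsilon/N)^{C_2}$ for a large absolute constant $C_2$. Run Algorithm 1 with accuracy $\tau N^{-O(m)}$, and keep the experts whose estimated probability is at least $2\tau$. Every kept expert has probability at least $\tau$. The others have total probability at most $3k\tau$.

Take two kept leaves $\ell,\ell'$. At their lowest common ancestor, subtract the logits of the two children leading to them. This gives an affine function $\langle w,x\rangle+b$ that is non-negative when $z=\ell$ and non-positive when $z=\ell'$.

Both children are selected with positive probability, so $w\ne0$. Normalize so that $\|w\|=1$. Both half-spaces have probability at least $\tau$, so Chebyshev's inequality gives $|b|\le N^{O(1)}/\sqrt\tau$. By Lemma 1, for any $B>0$,

$$\mathcal L_{\{\ell\},\{\ell'\}}\big(B\cdot(b,w)\big)\le\mathbb E\,e^{-B|\langle w,x\rangle+b|}\le2N^3/B.$$

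Lemma 5, with $R=(N/\tau)^{O(1)}$, therefore finds a $\theta$ with loss at most $2\tau$. The sign of $\langle\theta,\tilde x\rangle$ then errs between $\ell$ and $\ell'$ on an event of probability at most $2\tau/\log2$.

Let $\hat z(x)$ be the kept leaf that wins all its pairwise comparisons, or an arbitrary kept leaf if there is none. Then $\mathbb P[\hat z\ne z]=O(k^2\tau)$.

The event $\hat z=z$ contributes at most $N^{O(1)}\tau^2$ to the mean squared error. The prediction error has fourth moment at most $N^{O(1)}$. So by Cauchy–Schwarz, the complementary event contributes at most $N^{O(1)}\sqrt\tau$. Both claims follow when $C_2$ is large. ∎

## E Proof of Theorem 4

**Lemma 6.** *Fix a subspace $G$ and at most $k$ affine subspaces of $\mathbb R^d$, all of dimension at most $D<d$. Suppose*

$$\Big(\frac{d-D}{D+m}\Big)^m>k.$$

*Let $a$ be Gaussian with arbitrary mean and covariance at least $\tau^2I$. With probability at least $1-\delta$, there is a polynomial $q$ of degree $m$ that equals $1$ on $a+G$, vanishes on the given affine subspaces, and satisfies $\|q\|\le(C_0m/(\tau\delta))^m$.*

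*Proof.* Consider homogeneous polynomials of degree $m$ that depend only on the projection onto $G^\perp$. They form a space of dimension at least $\binom{d-D+m-1}{m}$. The linear span of each affine subspace has dimension at most $D+1$, so vanishing on it imposes at most $\binom{D+m}{m}$ linear conditions. The ratio of these two binomial coefficients is

$$\prod_{i=1}^m\frac{d-D-1+i}{D+i}\ge\Big(\frac{d-D}{D+m}\Big)^m>k.$$

So some such polynomial $P$, with $\|P\|=1$, vanishes on all the affine subspaces. It does not depend on $a$.

Write $a=a'+\tau g$, with $g$ standard Gaussian and independent of $a'$. Given $a'$, the degree-$m$ Hermite component of $P(a)$ has squared norm $\tau^{2m}\sum_\alpha\alpha!P_\alpha^2\ge\tau^{2m}$. Hence $\mathbb EP(a)^2\ge\tau^{2m}$.

By the Carbery–Wright inequality, $|P(a)|\ge(\tau\delta/(C_0m))^m$ with probability at least $1-\delta$. Take $q=P/P(a)$. ∎

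We also use an elementary fact. A Gaussian vector with covariance $\tau^2I$ lies within $\tau\delta$ of a fixed proper subspace with probability at most $\delta$. Apply this to each of at most $d$ independently perturbed vectors and the span of the others. It follows that their least singular value is at least $d^{-O(1)}$, outside an event of any prescribed inverse-polynomial probability.

All the union bounds below are over polynomially many events. We choose the individual failure probabilities to be inverse polynomials with sum at most $1/d$.

**Proof of (a).** Suppose $k\le d^C$ and $D\le d^{1-\gamma}$. For large $d$, the dimension condition of Lemma 6 holds with $m=\lfloor C/\gamma\rfloor+1$. For each $\ell$, condition on all the other regressors. Apply the lemma to $G_\ell$ and the other flats, with $\tau=\rho/\sqrt d$.

Suppose instead that $2k-1\le d$. A tree with $k$ leaves has exactly $k-1$ gating vectors. These and the regressors other than $a_\ell$ span a proper subspace. By the elementary fact, $a_\ell$ is at distance at least $d^{-O(1)}$ from it. So there is a linear filter of norm at most $d^{O(1)}$. ∎

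**Proof of (b).** Part (a) applies conditionally on the perturbed gates. Except with exponentially small probability, all gating vectors have norm at most $R=C\sqrt{\log d}+2$. This gives Assumption 4(a).

At most $d$ gating vectors lie above any two leaves. So the elementary fact gives Assumption 4(b).

For Assumption 4(c), let $\lambda=d^{-C}$. The function $\log s_u$ is $2R$-Lipschitz. So, outside an event of probability $\lambda/4$, it is within

$$t=R\sqrt{8\log(8/\lambda)}=O(\log d)$$

of its mean. The subtree at $u$ contains a leaf, so $\mathbb Es_u\ge\lambda$ and $\mathbb P[s_u\ge\lambda/2]\ge\lambda/2$. Hence $\mathbb E\log s_u\ge\log(\lambda/2)-t$.

It follows that $s_u\ge(\lambda/2)e^{-2t}$ outside an event of probability $\lambda/4$. The same holds for $s_{u'}$. Since $\pi_\ell\le1$ and $\mathbb E\pi_\ell\ge\lambda$,

$$\mathbb E[\pi_\ell s_us_{u'}]\ge(\lambda/2)^3e^{-4t}=d^{-O(1)}.\qquad∎$$

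**Proof of (c).** Fix a leaf $\ell=(z_1,\dots,z_L)$, and write $A_j=A_{j,z_j}$. Starting from $a^{(L)}=a^{\rm out}$ and $G^{(L)}=\{0\}$, define

$$a^{(j-1)}=A_j^\top a^{(j)},\qquad G^{(j-1)}=A_j^\top G^{(j)}+\operatorname{rowspan}(W_j).$$

Then $a_\ell=a^{(0)}$, and we may take $G_\ell=G^{(0)}$. All these subspaces have dimension at most $Lk_0$. Put $\tau_j=\operatorname{dist}(a^{(j)},G^{(j)})$, so that $\tau_L=1$.

For a given $j$, condition on every expert matrix other than $A_j$, and on the restriction of $A_j^\top$ to $G^{(j)}$. This fixes $\tau_j$, $G^{(j-1)}$ and $G_\ell$. It also fixes the flat of every leaf whose $j$th choice differs from $z_j$. It leaves $a^{(j-1)}$ Gaussian with covariance $(\rho^2\tau_j^2/d)I$.

The elementary fact gives $\tau_{j-1}\ge d^{-O(1)}\tau_j$. Since $L$ is constant, every $\tau_j\ge d^{-O(1)}$. The same fact gives $\sigma_{\min}(A_i)\ge d^{-O(1)}$ for all $i$.

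The bounds on $\tau_j$ and on $A_1,\dots,A_{j-1}$ are determined by the conditioning above. When they hold, the vector

$$a_\ell=A_1^\top\cdots A_{j-1}^\top a^{(j-1)}$$

is conditionally Gaussian with covariance at least $d^{-O(1)}I$.

Apply Lemma 6 with $k\le d^L$, $D=Lk_0$ and degree $\lfloor L/\gamma\rfloor+1$. It gives a polynomial $q_{\ell,j}$ of norm at most $d^{O(1)}$. This polynomial equals $1$ on $F_\ell$ and vanishes on the flat of every leaf whose $j$th choice differs from $z_j$.

Every leaf other than $\ell$ differs from it in some layer. So $\prod_{j=1}^Lq_{\ell,j}$ is a filter of constant degree and polynomial norm. ∎
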